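\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\Real}{\operatorname{Re}}

\begin{document}
\begin{frontmatter}

\title{The best convergence rate with a network-independent stepsize}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Distributed dual averaging and gradient tracking converge exactly with a constant stepsize. On directed or dynamic networks, however, that stepsize is tuned to the spectral gap, which no agent observes. This work determines what is lost when such tuning is forbidden. Let $\kappa$ be the condition number and $\beta$ the mixing factor of the network. We prove that a linear time-invariant method that converges on every doubly stochastic network needs, in the worst case, at least $\kappa/\ln(1/\beta)$ communication rounds per $e$-fold reduction of the error, whatever its memory or order of consensus. A dual averaging scheme that knows nothing about the network needs at most $2\kappa/(1-\beta^2)$ rounds, even if the network changes in every round. The two bounds agree, constant included, as $\beta\to1$, whereas tuned methods need only $O(\sqrt{\kappa}/(1-\beta))$ rounds. Without strong convexity, no linear time-invariant method with finite memory converges on all networks. Time-varying coefficients do not restore acceleration: an $O(t^{-\gamma})$ rate with $\gamma>1$ on complete graphs forces superpolynomial error growth on rings, either directed and fixed or undirected and dynamic.
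\end{abstract}

\end{frontmatter}

\section{Introduction}

We study a group of agents that minimize the average of their private convex costs by exchanging vectors with their neighbors. An agent can be expected to know how smooth its own cost is. It is much harder for it to know how well the whole network mixes, especially when links are asymmetric or change over time.

The distributed dual averaging method of \cite{duchi} converges at an $O(\frac{1}{\sqrt t})$ rate with a decaying stepsize. For smooth costs, exact convergence with a constant stepsize is obtained by adding a correction or a gradient tracker \citep{extra,diging,quli}. \cite{liu19} brought this idea to constrained dual averaging through a second-order consensus scheme and reported an $O(\frac1t)$ rate. Their condition on the stepsize $a$ implies $aL\le(1-\beta)^2/2$, where $L$ is the smoothness constant and $\beta$ the second singular value of the weight matrix. They named strongly convex costs and dynamic networks as the next steps. These settings are now well understood when $\beta$ is known. Linear rates are given in \cite{svl} and \cite{liu23}. Accelerated methods attain an $O(\frac1{t^2})$ rate \citep{lilin}, or $O(\sqrt\kappa/(1-\beta))$ rounds per digit for condition number $\kappa$ \citep{kovalev}. The parameters of all these methods depend on $\beta$.

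Some methods avoid this dependence. On fixed symmetric networks, NIDS \citep{nids} uses the centralized stepsize. On dynamic networks, network-independent parameters are available for strongly convex problems through conjugate or proximal oracles \citep{wulu,pang} and, in continuous time, through passivity \citep{passivity}. Negative results concern particular structures, such as methods without a correction state \citep{quli}, saddle-point dynamics on digraphs \citep{gc}, and high-order consensus laws \citep{tegling}. The general lower bounds of \cite{scaman} and \cite{kovalev} also apply to methods that know the network, so they cannot exceed $\sqrt\kappa$. The unaccelerated lower bound in \cite{svl} is for sector-bounded gradients and already holds for a single agent.

\emph{This leaves a basic question. Is the dependence of the stepsize on the network a defect of particular designs, which more memory or a higher order of consensus could remove, or does it have an unavoidable price?} We show that for linear methods the price is acceleration, and that dual averaging is optimal among the methods that pay it. Theorem~\ref{thm:upper} gives a network-independent dual averaging scheme. Theorem~\ref{thm:lower}, our main result, shows that no time-invariant method improves on it by more than a factor that tends to one as $\beta\to1$. Theorem~\ref{thm:convex} shows that for merely convex costs a network-independent constant stepsize does not exist. Theorem~\ref{thm:varying} and Corollary~\ref{cor} allow arbitrary time-varying coefficients and identify $\frac1t$ as the critical rate, also on undirected dynamic networks.

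Several ingredients are borrowed. The upper bound uses a dual potential with local copies, as in \cite{cola} and \cite{pang}, and the descent inequality of \cite{sdca}. Viewing unknown curvature as an uncertain gain, so that a transfer function must omit a slit, goes back to \cite{tannenbaum}. This view was applied to optimization in \cite{ups}, and related frequency-domain bounds for distributed methods appear in \cite{zhang}. The new step here is to treat time and the network eigenvalue jointly as two complex variables. Theorem~\ref{thm:varying} uses symmetrization \citep{mp} and a trade-off between degree and coefficient size in the spirit of \cite{stt}.

\emph{Notation}: $\|\cdot\|$ is the Euclidean or spectral norm, $\mathbf 1$ is the all-ones vector, and $J=\mathbf 1\mathbf 1^{\mathrm T}/n$. Bold letters stack the variables of the $n$ agents. We write $\avg$ for $\frac1n\sum_{i=1}^n$, $\bar v=\avg v_i$, and $\Var(\mathbf v)=\avg\|v_i-\bar v\|^2$. The convex conjugate of $\varphi$ is $\varphi^*$. Square roots of complex numbers are principal.

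\section{Problem Statement and Preliminaries}

\subsection{Problem Statement}

The agents solve
\begin{equation}\label{problem}
\min_{x\in\mathcal X}F(x)=f(x)+\mu d(x),\qquad f=\avg f_i,
\end{equation}
where $f_i$ is known only to agent $i$ and $\mu\ge0$. A minimizer $x^*$ is assumed to exist. For $\mu>0$ the condition number is $\kappa=1+L/\mu$.

\begin{assum}\label{as:cost}
Each $f_i:\mathbb R^m\to[0,\infty)$ is convex with $L$-Lipschitz gradient, $L>0$. The set $\mathcal X$ is closed, convex and contains $0$. The prox-function $d$ is continuous, nonnegative and $1$-strongly convex on $\mathcal X$, with $d(0)=0$.
\end{assum}

The \emph{Euclidean case} is $\mathcal X=\mathbb R^m$ and $d(x)=\frac12\|x\|^2$. All lower bounds are proved in this case with $m=1$.

In round $t$, agent $i$ receives a weighted average of its neighbors' messages, with weights $P_t=[p_{ij,t}]$.

\begin{assum}\label{as:net}
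Each $P_t$ is nonnegative and doubly stochastic with positive diagonal, and $\|P_t-J\|\le\beta<1$.
\end{assum}

We put $\tau=1/(1-\beta)$. The network is \emph{fixed} if $P_t\equiv P$, and \emph{symmetric} if every $P_t$ is symmetric. As in \cite{liu19}, the weights need not be symmetric unless this is stated.

\subsection{Preliminaries}

We consider two classes of methods. Both are network-independent by definition.

\begin{defn}\label{def:lti}
A \emph{time-invariant method} with $N\ge1$ rounds per iteration acts on a fixed network by
\begin{equation}\label{lti}
\mathbf x_t=-\sum_{k=0}^{t}g_k(P)\nabla_{t-k},\qquad [\nabla_t]_i=\nabla f_i(x_{i,t}).
\end{equation}
Here $g_k$ is a real polynomial of degree at most $Nk$, and $g_0\ge0$. These polynomials may depend on $L$ and $\mu$ only. The method has \emph{finite memory} if $G(z,p)=\sum_kg_k(p)z^k$ is a rational function.

The method is \emph{convergent} if $\mathbf x_t\to\mathbf 1x^*$ for every $n$, every fixed network satisfying Assumption~\ref{as:net} with some $\beta<1$, and all admissible costs for which $x^*$ is unique. Its \emph{rate} $\rho(\beta)$ is the supremum of $\limsup_t\|\mathbf x_t-\mathbf 1x^*\|^{1/t}$ over those instances with $\|P-J\|\le\beta$.
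\end{defn}

A linear recursion with constant coefficients and one gradient per iteration has the form \eqref{lti} when its stored variables start at zero. This covers EXTRA, NIDS, gradient tracking, consensus cascades of any order, and their momentum variants. A positive $g_0$ corresponds to a proximal step. The degree bound says only that information travels one hop per round.

\begin{defn}\label{def:lin}
In a \emph{linear method} with horizon $t$, each agent keeps a list of vectors, initially $\{0\}$. Between rounds it may append, finitely many times, a linear combination of entries or the gradient of $f_i$ at an entry. In round $k\in\{0,\dots,t-1\}$ it appends $\sum_jp_{ij,k}v_j$ for any number of previously formed entries $v$. Its output $x_{i,t}$ is an entry. All agents follow the same script, which may depend on $L$, $\mu$ and $t$ only.
\end{defn}

We use the following classical facts.
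\begin{itemize}
\item[(F1)] If $\varphi$ is convex on $\mathbb R^m$ with $\ell$-Lipschitz gradient, then $\varphi^*$ is $\frac1\ell$-strongly convex, and $\varphi(u)-\varphi(v)-\langle\nabla\varphi(v),u-v\rangle$ lies between $\frac1{2\ell}\|\nabla\varphi(u)-\nabla\varphi(v)\|^2$ and $\frac\ell2\|u-v\|^2$.
\item[(F2)] Let $M(r)$ be the maximum modulus of a polynomial of degree at most $k$ on a disc of radius $r$ with a given center. Then $M(R)\le(R/r)^kM(r)$ for $R\ge r$, and $\ln M$ is convex in $\ln r$ (Hadamard).
\item[(F3)] If subharmonic functions $u_t$ on an open set are locally uniformly bounded above and $\limsup_tu_t\le C$ pointwise, then $\limsup_t\max_Ku_t\le C$ on every compact subset $K$ (Hartogs; Theorem 1.6.13 in \cite{hormander}).
\item[(F4)] If $u\ge0$ is harmonic on $\{\Real v>0\}$ and $0<v_0<1$, then $u(1)\ge v_0u(v_0)$ (Harnack).
\item[(F5)] A polynomial $\Phi$ of degree at most $k$ satisfies $|\Phi'(0)|\le\frac kr\max_{[-r,r]}|\Phi|$ (Bernstein).
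\end{itemize}

\section{Algorithm Development}

\subsection{Centralized Dual Averaging}

Let $\mu>0$ and define
\begin{equation*}
\psi(s)=\max_{x\in\mathcal X}\{-\langle s,x\rangle-\mu d(x)\}.
\end{equation*}
The function $\psi$ is convex. The maximizer is $x(s)=-\nabla\psi(s)$, and it is $\frac1\mu$-Lipschitz in $s$ (Lemma 1 in \cite{nesterov}). Dual averaging with geometric weights reads
\begin{equation*}
q_{t+1}=(1-a)q_t+a\nabla f(x_t),\qquad x_{t+1}=x(q_{t+1}).
\end{equation*}
This is a conditional gradient step on the dual objective $f^*(q)+\psi(q)$ \citep{bach}.

\subsection{Design of a Network-Independent Scheme}

The scheme of \cite{liu19} tracks the gradients first and accumulates them afterwards. We reverse the order. Each agent averages its own gradients, and the network tracks these averages:
\begin{subequations}\label{scheme}
\begin{align}
q_{i,t+1}&=(1-a)q_{i,t}+a\nabla f_i(x_{i,t}),\\
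s_{i,t+1}&=\sum_{j=1}^np_{ij,t}\,(s_{j,t}+q_{j,t+1}-q_{j,t}),\\
x_{i,t+1}&=x(s_{i,t+1}).
\end{align}
\end{subequations}
With this order, communication can only decrease $\sum_i\psi(s_{i,t})$, by Jensen's inequality, however poorly the network mixes.

Initialization: Set $q_{i,0}=s_{i,0}=x_{i,0}=0$ and $a=1/\kappa$.

In round $t$, each agent $i$

1) evaluates one gradient and updates $q_i$;

2) sends the single vector $s_{i,t}+q_{i,t+1}-q_{i,t}$;

3) forms $s_{i,t+1}$ and $x_{i,t+1}$ from the received average.

Since $\mathbf 1^{\mathrm T}P_t=\mathbf 1^{\mathrm T}$, induction gives the conservation law
\begin{equation}\label{conservation}
\bar s_t=\bar q_t,\qquad t\ge0.
\end{equation}

\section{Main Result}

We first bound the rate of \eqref{scheme}. We then show that time-invariant methods cannot improve on it, and finally treat time-varying coefficients.

Let $y_{i,t}=x(s_{i,t}+q_{i,t+1}-q_{i,t})$ be the local point before communication, and define
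\begin{align*}
V_t&=\avg\big[f_i^*(q_{i,t})+\psi(s_{i,t})\big]+F(x^*),\\
\Gamma_t&=\avg\big[f_i(x_{i,t})+f_i^*(q_{i,t})-\langle q_{i,t},x_{i,t}\rangle\big]\ge0,\\
D_t&=a\Gamma_t+\tfrac\mu2(1-\beta^2)\Var(\mathbf y_t).
\end{align*}

\begin{lem}\label{lem:potential}
For the scheme \eqref{scheme}, $V_0\le f(0)$ and
\begin{align}
&\tfrac\mu2\avg\|x_{i,t}-x^*\|^2\le V_t,\qquad V_{t+1}\le V_t-D_t,\label{descent}\\
&\avg\|q_{i,t+1}-q_{i,t}\|^2\le2\mu a\Gamma_t,\label{increment}\\
&V_t\le2\Gamma_t+L\Var(\mathbf x_t)+\sqrt{\Var(\mathbf s_t)\Var(\mathbf x_t)}.\label{general}
\end{align}
In the Euclidean case, moreover,
\begin{equation}\label{euclid}
V_t\le\Gamma_t+\tfrac{\kappa\mu}2\Var(\mathbf y_t).
\end{equation}
\end{lem}
\begin{pf}
See Appendix A.
\end{pf}

\begin{thm}\label{thm:upper}
Let $\mu>0$. Under Assumptions \ref{as:cost} and \ref{as:net}, the scheme \eqref{scheme} satisfies
\begin{equation*}
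\avg\|x_{i,t}-x^*\|^2\le\frac{2f(0)}{\mu}(1-\eta)^t,
\end{equation*}
where $\eta=(1-\beta^2)/\kappa$ in the Euclidean case, and $\eta=1/(12\kappa\tau+6\tau^{3/2})$ for arbitrary $\mathcal X$ and $d$.
\end{thm}
\begin{pf}
In the Euclidean case, \eqref{euclid} gives $D_t\ge\eta V_t$, and the claim follows from \eqref{descent}.

In general, put $E_t=\Var(\mathbf s_t)$. By \eqref{increment} and the Lipschitz continuity of $x(\cdot)$,
\begin{align*}
\Var(\mathbf x_t)&\le2\Var(\mathbf y_t)+4a\Gamma_t/\mu\le4\tau D_t/\mu,\\
E_{t+1}&\le\beta^2\big(\sqrt{E_t}+\sqrt{2\mu D_t}\big)^2\le\beta E_t+2\mu\tau D_t.
\end{align*}
Hence $\tilde V_t=V_t+E_t/(4\mu\tau)$ satisfies
\begin{equation*}
\tilde V_{t+1}\le\tilde V_t-\tilde D_t,\qquad \tilde D_t=\frac{D_t}2+\frac{E_t}{4\mu\tau^2}.
\end{equation*}
Insert $\Gamma_t\le\kappa D_t$, $D_t\le2\tilde D_t$ and $E_t\le4\mu\tau^2\tilde D_t$ into \eqref{general}. This yields
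\begin{equation*}
\tilde V_t\le\big(4\kappa+8(\kappa-1)\tau+\sqrt{32}\,\tau^{3/2}+\tau\big)\tilde D_t\le\tilde D_t/\eta.
\end{equation*}
Since $\tilde V_0=V_0$, we get $V_t\le\tilde V_t\le(1-\eta)^tf(0)$.
\end{pf}

\begin{rem}
Nonnegativity of $f_i$ is used only to bound $V_0$. Without it, start from $q_{i,0}=s_{i,0}=\nabla f_i(0)$ and $x_{i,0}=x(s_{i,0})$. Then $V_0$ is finite and the same rates hold with a different prefactor.
\end{rem}

For the lower bound, consider the formal power series in $z$
\begin{equation*}
Y(z,p)=\frac1{1+LG(z,p)}.
\end{equation*}
The next lemma turns convergence on all networks, speed on well-connected ones, and the one-hop limit into a single domain on which $Y$ omits a half-line.

\begin{lem}\label{lem:domain}
Let $\mu\ge0$. Suppose that a time-invariant method is convergent and that $\rho(\beta)\le\beta^c$ for some $\beta\in(0,1)$ and $c\in[0,N)$. Then $Y$ is holomorphic on
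\begin{equation*}
\Omega_c=\big\{(z,p)\in\mathbb C^2:|z|\max\{\beta^c,|p|^c,|p|^N\}<1\big\}
\end{equation*}
and takes no value in $(-\infty,0]$ there. Moreover,
\begin{equation}\label{limits}
\lim_{z\uparrow1}Y(z,p)=\begin{cases}1,&|p|<1,\\ \mu/(L+\mu),&p=1.\end{cases}
\end{equation}
\end{lem}
\begin{pf}
See Appendix B.
\end{pf}

The first limit in \eqref{limits} says that the agents agree, and the second that they agree on the minimizer. The main theorem measures how quickly $Y$ can pass from one value to the other.

\begin{thm}\label{thm:lower}
Let $\mu>0$. Every convergent time-invariant method with $N$ rounds per iteration satisfies
\begin{equation*}
\rho(\beta)\ge\beta^{N/\kappa}\qquad\text{for all }\beta\in(0,1).
\end{equation*}
\end{thm}
\begin{pf}
Otherwise, since $\kappa>1$, there is $c\in(N/\kappa,N)$ with $\rho(\beta)\le\beta^c$. For $\epsilon>0$ and $\Real v>0$, put $z=e^{-\sigma}$ and $p=e^{-\lambda}$ with
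\begin{equation*}
\sigma=\epsilon\,\frac{Nv-c/v}{N-c},\qquad \lambda=\epsilon\,\frac{1/v-v}{N-c}.
\end{equation*}
Then $\sigma+c\lambda=\epsilon v$ and $\sigma+N\lambda=\epsilon/v$ have positive real parts. Therefore $|z||p|^c<1$ and $|z||p|^N<1$. On any compact subset of the half-plane, $|z|\beta^c<1$ also holds once $\epsilon$ is small. By Lemma~\ref{lem:domain}, the function
\begin{equation*}
u_\epsilon(v)=\Real\sqrt{Y(z,p)}
\end{equation*}
is then positive and harmonic near that subset.

At $v_0=\sqrt{c/N}$ we have $z=1$ and $0<p<1$, so $u_\epsilon(v_0)=1$ by \eqref{limits} and continuity. At $v=1$ we have $z=e^{-\epsilon}$ and $p=1$, so $u_\epsilon(1)\to\kappa^{-1/2}$ as $\epsilon\to0$.

Positive harmonic functions normalized at one point form a normal family. Along a sequence $\epsilon\to0$, the $u_\epsilon$ therefore converge to a harmonic $u\ge0$ on the whole half-plane, with $u(v_0)=1$ and $u(1)=\kappa^{-1/2}$. By (F4), $\kappa^{-1/2}\ge\sqrt{c/N}$. This contradicts $c>N/\kappa$.
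\end{pf}

\begin{rem}
A method with rate $\rho$ spends $N/\ln(1/\rho)$ rounds per $e$-fold reduction of the error. Let $T^*$ be the infimum of this number over convergent time-invariant methods. The Euclidean case of \eqref{scheme} is such a method with $N=1$; see Section~5. Theorems \ref{thm:upper} and \ref{thm:lower} give
\begin{equation}\label{sandwich}
\frac{\kappa}{\ln(1/\beta)}\le T^*\le\frac{2\kappa}{1-\beta^2}.
\end{equation}
The two sides differ by less than a factor of two for $\beta\ge\frac12$, and both are asymptotic to $\kappa/(1-\beta)$ as $\beta\to1$. The lower bound uses only fixed networks and scalar quadratics. The upper bound holds for dynamic networks and all admissible costs.
\end{rem}

For merely convex costs, convergence itself is impossible.

\begin{thm}\label{thm:convex}
Let $\mu=0$. No time-invariant method with finite memory is convergent.
\end{thm}
\begin{pf}
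Suppose one is. Then $\rho(\beta)\le1$, so Lemma~\ref{lem:domain} applies with $c=0$. Write $Y=U/W$ with coprime polynomials in $(z,p)$. These have finitely many common zeros, while the zeros of $W$ are not isolated. Since $U=YW$ on $\Omega_0$, the polynomial $W$ has no zero in $\Omega_0$. By \eqref{limits},
\begin{equation}\label{face}
U(1,p)=W(1,p)\quad\text{for all }p.
\end{equation}
This polynomial in $p$ is not identically zero, since otherwise $1-z$ would divide both $U$ and $W$.

Use the coordinates $z=e^{-\sigma}$, $p=e^{-\lambda}$. On the convex cone $\{\Real\sigma>0,\ \Real(\sigma+N\lambda)>0\}$, the holomorphic functions $\sqrt{Y(e^{-\epsilon\sigma},e^{-\epsilon\lambda})}$ have positive real part. By \eqref{limits}, they tend to $0$ at the interior point $(\sigma,\lambda)=(1,0)$ as $\epsilon\to0$. By Montel's theorem and the open mapping theorem, they tend to $0$ on the whole cone. Consequently, if $j$ is the lowest total degree in the Taylor series of $W$ at $\sigma=\lambda=0$, then $U$ vanishes there to order at least $j+1$.

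By \eqref{face}, the degree-$j$ part of $W$ vanishes on the line $\sigma=0$. This line is thus tangent to the curve $W=0$ at the origin, and it is not contained in the curve. Hence the curve has a Puiseux branch
\begin{equation*}
\sigma=b\lambda^r(1+o(1)),\qquad b\ne0,\quad r>1.
\end{equation*}
As $\arg\lambda$ ranges over $(-\frac\pi2,\frac\pi2)$, the argument of $b\lambda^r$ sweeps an interval of length $r\pi>\pi$. The branch therefore contains a point with $\Real\lambda>0$ and $\Real\sigma>0$. This is a zero of $W$ in $\Omega_0$, a contradiction.
\end{pf}

We turn to the linear methods of Definition~\ref{def:lin}, with $\mu=0$. A \emph{test instance} is
\begin{equation*}
f_i(x)=\tfrac{h_i}2(x-1)^2,\qquad h_i\in\{0,L\}.
\end{equation*}
We compare three networks of the form $P_k=\frac12(I+Q_k)$.
\begin{itemize}
\item The \emph{complete network} has $Q_k=J$, any $n$, and $\beta=\frac12$.
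\item The \emph{directed ring} has $n=4t$ agents, and $Q_k$ is the cyclic shift. Here $\beta=\cos(\pi/n)$.
\item The \emph{switching ring} has $n=4t$ agents $(i,\pm)$, $i\in\mathbb Z_{2t}$. The symmetric matrix $Q_k$ puts weight $\frac12$ on the links between $(i,+)$ and $(\ell-i,-)$ for $\ell\in\{2k,2k+1\}$. In each round these links form one undirected cycle, so $\beta=\cos^2(\pi/n)$.
\end{itemize}
On average over random costs, a linear method cannot distinguish either ring from the complete network.

\begin{lem}\label{lem:sym}
For every linear method with horizon $t\ge1$ there is a real polynomial $g$ with $g(0)=1$ and the following properties.

1) On the complete network, $1-\bar x_t=g(\theta)$, where $\theta$ is the fraction of agents with $h_i=L$.

2) On either ring, if the $h_i$ are independent and equal $L$ with probability $\theta$, then $\mathbb E[1-x_{i,t}]=g(\theta)$ for every $i$.
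\end{lem}
\begin{pf}
See Appendix C.
\end{pf}

\begin{thm}\label{thm:varying}
Suppose that a linear method with horizon $t$ achieves $\avg f(x_{i,t})\le\varepsilon L$ for all test instances on complete networks of all sizes. If $A=1/(192t\varepsilon)\ge2$, then on each of the two rings some test instance gives
\begin{equation*}
\max_i|x_{i,t}-1|\ge\frac{2^{A/8}}{2A}.
\end{equation*}
\end{thm}
\begin{pf}
Fix a ring, and let $M$ be the largest value of $|x_{i,t}-1|$ over its agents and test instances. The instance with all $h_i=0$ shows that $M\ge1$. Expanding the expectation in Lemma~\ref{lem:sym} over the $2^n$ instances gives $\deg g\le n$ and
\begin{equation}\label{weight}
|g(\theta)|\le M\big(|\theta|+|1-\theta|\big)^n,\qquad\theta\in\mathbb C.
\end{equation}
On the complete network, convexity gives $\frac\theta2g(\theta)^2\le\varepsilon$ for rational $\theta\in[0,1]$, and hence for all $\theta\in[0,1]$. Thus $\Phi(w)=wg(w^2)$ satisfies
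\begin{equation*}
\Phi'(0)=1,\qquad\max_{[-1,1]}|\Phi|\le\delta:=\sqrt{2\varepsilon}.
\end{equation*}
By (F5), $\delta\ge1/(2n+1)$. So $r=1/(24n\delta)$ is at most $1$, and it satisfies $r/\delta=A$ and $3nr^2=A/8$. On the circle $|w|=r$, \eqref{weight} gives
\begin{equation*}
|\Phi(w)|\le rM(1+2r^2)^n\le B:=rM2^{A/8}.
\end{equation*}
Truncate the Taylor series of $\Phi$ after degree $k=\lceil\log_2(B/\delta)\rceil\ge1$. By Cauchy's estimates, the discarded part is at most $B2^{-k}\le\delta$ on $[-\frac r2,\frac r2]$. The truncation is therefore bounded by $2\delta$ there, and (F5) gives $1\le4k\delta/r$. Hence
\begin{equation*}
A/4\le k\le1+\log_2(AM)+A/8,
\end{equation*}
which is the claim.
\end{pf}

In particular, an $O(\frac1{t^2})$ rate on complete networks forces an error of size $e^{\Omega(t)}$ on both rings. To state the general consequence, consider the following two guarantees in the Euclidean case, for $\mu>0$ and $\mu=0$ respectively:
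\begin{align}
\avg\|x_{i,t}-x^*\|^2&\le C(\kappa\tau)^k\frac{f(0)}\mu\,e^{-t/(C\tau^k\kappa^\alpha)},\label{S}\\
\avg f(x_{i,t})-f(x^*)&\le C\tau^k\,\frac{L\|x^*\|^2+f(0)}{t^\gamma}.\label{C}
\end{align}
An exponent $\alpha>0$ or $\gamma>0$ is \emph{attainable} on a class of networks if linear methods meet the corresponding bound for all $t\ge1$ and all instances, with some absolute constants $C$ and $k$. Any polynomial dependence on the spectral gap is allowed.

\begin{cor}\label{cor}
Consider the class of fixed networks, the class of symmetric dynamic networks, or the class of all networks in Assumption~\ref{as:net}. On each class, $\alpha$ is attainable if and only if $\alpha\ge1$. Every $\gamma<1$ is attainable, and no $\gamma>1$ is.
\end{cor}
\begin{pf}
We first show that \eqref{S} implies \eqref{C} for every $\gamma<1/\alpha$. Run the method on the regularized problem with $\mu=Lt^{-\gamma}$, so that $\kappa\le2t^\gamma$. If $x_\mu$ solves that problem and $x^*$ minimizes $f$, then
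\begin{equation*}
f(x)-f(x^*)\le\tfrac\mu2\|x^*\|^2+\tfrac{\kappa\mu}2\|x-x_\mu\|^2.
\end{equation*}
For every $j$, the exponential in \eqref{S} is at most $C_j(\tau^k/t^{1-\alpha\gamma})^j$. A sufficiently large $j$ gives \eqref{C}. Theorem~\ref{thm:upper} provides $\alpha=1$, and hence all $\alpha\ge1$ and all $\gamma<1$.

Now suppose that \eqref{C} holds with $\gamma>1$. Each class contains the complete networks and one of the rings. On the complete networks, $\varepsilon=O(t^{-\gamma})$. For large $t$, Theorem~\ref{thm:varying} then gives a ring instance with $|x_{i,t}-1|\ge\exp(\Omega(t^{\gamma-1}))$ for some $i$. Not all $h_i$ vanish in this instance, so $f(x)\ge\frac L{2n}(x-1)^2$. But $n=4t$ and $\tau=O(t^2)$, so \eqref{C} bounds $|x_{i,t}-1|$ by a polynomial in $t$. This contradiction excludes $\gamma>1$, and therefore also $\alpha<1$.
\end{pf}

\begin{rem}
Smooth nonlinearities do not avoid Corollary~\ref{cor}. Suppose that the local operations fix the zero state and are differentiable there, as is a projection onto a set with $0$ in its interior. Move the minimizer of a test instance from $1$ to $\epsilon$. For fixed $t$, the vector $\mathbf x_t/\epsilon$ tends to the output of the linearized method as $\epsilon\to0$. That method inherits any bound, such as \eqref{S} or \eqref{C}, that scales with $\epsilon^2$.

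The lower bounds do not cover methods that estimate $n$ or $\beta$ online, or guarantees expressed through the diameter of $\mathcal X$. They also do not apply to methods that need only work on fixed symmetric networks, where NIDS takes $O(\kappa+\tau)$ rounds per digit.
\end{rem}

\section{Example}

We illustrate the results by closed-form calculations for the scalar costs $f_i(x)=\frac L2(x-b_i)^2$ on a fixed network.

In the Euclidean case, the second-order consensus scheme of \cite{liu19} has
\begin{equation*}
G(z,p)=\frac{az(1-z)}{(1-zp)^2}.
\end{equation*}
The growth factors $\xi=1/z$ associated with an eigenvalue $p$ solve $(\xi-p)^2+aL(\xi-1)=0$. A directed ring of $n$ agents has the eigenvalue $p=(1+e^{2\pi\mathrm i/n})/2$. For fixed $a>0$ and $n\to\infty$, one root is
\begin{equation*}
\xi=1+\frac{\pi^2}{aLn^2}+O(n^{-3}).
\end{equation*}
Every fixed stepsize therefore fails on a large enough ring. Theorem~\ref{thm:convex} shows that no redesign with finite memory works on all networks.

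The scheme \eqref{scheme} has
\begin{equation*}
G(z,p)=\frac{zp(1-z)}{(L+\mu)(1-zp)(1-(1-a)z)},
\end{equation*}
so $\deg g_k\le k$. For the same costs, its growth factor is $\xi=1-(1-p)/\kappa$, which lies in the open unit disc whenever $p$ does. Table~\ref{tab} evaluates the bounds in \eqref{sandwich}.

\begin{table}[h]
\begin{center}
\caption{Rounds per $e$-fold error reduction.}\label{tab}
\begin{tabular}{lccc}
\hline
$\beta$&$0.5$&$0.9$&$0.99$\\ \hline
Lower bound (Theorem~\ref{thm:lower})&$1.44\kappa$&$9.49\kappa$&$99.49\kappa$\\
Upper bound (Theorem~\ref{thm:upper})&$2.67\kappa$&$10.53\kappa$&$100.51\kappa$\\ \hline
\end{tabular}
\end{center}
\end{table}

\section{Conclusion}

A linear method that must work on unknown directed or dynamic networks cannot be accelerated. With constant coefficients its optimal cost is asymptotically $\kappa/(1-\beta)$ rounds per $e$-fold error reduction, and dual averaging attains this with one vector per round. For merely convex costs, constant coefficients with finite memory fail altogether, and time-varying ones have critical rate $\frac1t$. Three questions remain open: whether the endpoint $\gamma=1$ in Corollary~\ref{cor} is attainable, whether the term $\tau^{3/2}$ is needed under constraints, and whether Theorems \ref{thm:lower} and \ref{thm:convex} hold when convergence is required only on symmetric dynamic networks.

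\appendix
\section{Proof of Lemma \ref{lem:potential}}

We drop the index $t$, mark time $t+1$ by a superscript $+$, and write $\nabla_i=\nabla f_i(x_i)$. Since $f_i^*(0)=-\inf f_i\le0$ and $\psi(0)=0$, we have $V_0\le F(x^*)\le f(0)$.

\emph{Proof of \eqref{descent}.} Fenchel's inequality and strong convexity of $d$ give
\begin{align*}
f_i^*(q_i)&\ge\langle q_i,x^*\rangle-f_i(x^*),\\
\psi(s_i)&\ge-\langle s_i,x^*\rangle-\mu d(x^*)+\tfrac\mu2\|x_i-x^*\|^2.
\end{align*}
Averaging and using \eqref{conservation} proves the first inequality.

For the second, put $w_i=s_i+a(\nabla_i-q_i)$, so that $y_i=x(w_i)$. By (F1),
\begin{align*}
f_i^*(q_i^+)&\le(1-a)f_i^*(q_i)+af_i^*(\nabla_i)-\tfrac{a(1-a)}{2L}\|\nabla_i-q_i\|^2,\\
\psi(w_i)&\le\psi(s_i)-a\langle x_i,\nabla_i-q_i\rangle+\tfrac{a^2}{2\mu}\|\nabla_i-q_i\|^2.
\end{align*}
The quadratic terms cancel in the sum, because $a/\mu=(1-a)/L$. Since $f_i^*(\nabla_i)=\langle\nabla_i,x_i\rangle-f_i(x_i)$, we obtain
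\begin{equation}\label{local}
\avg\big[f_i^*(q_i^+)+\psi(w_i)\big]+F(x^*)\le V-a\Gamma.
\end{equation}
Next, (F1) gives
\begin{equation*}
\psi(w_j)\ge\psi(s_i^+)-\langle x_i^+,w_j-s_i^+\rangle+\tfrac\mu2\|y_j-x_i^+\|^2.
\end{equation*}
Multiply by $p_{ij}$ and sum over $j$. The linear term vanishes, and
\begin{equation*}
\sum_jp_{ij}\|y_j-x_i^+\|^2\ge\sum_jp_{ij}\|y_j\|^2-\Big\|\sum_jp_{ij}y_j\Big\|^2.
\end{equation*}
By double stochasticity, the average over $i$ of the right side is $\Var(\mathbf y)-\Var(P\mathbf y)\ge(1-\beta^2)\Var(\mathbf y)$. Thus
\begin{equation*}
\avg\psi(s_i^+)\le\avg\psi(w_i)-\tfrac\mu2(1-\beta^2)\Var(\mathbf y),
\end{equation*}
which with \eqref{local} gives $V^+\le V-D$.

\emph{Proof of \eqref{increment}.} Strong convexity of $f_i^*$ and $x_i\in\partial f_i^*(\nabla_i)$ give
\begin{equation}\label{gap}
\avg\|\nabla_i-q_i\|^2\le2L\Gamma.
\end{equation}
Multiply by $a^2$ and use $aL\le\mu$.

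\emph{Proof of \eqref{general}.} Put $u_i=q_i-s_i$, so that $\bar u=0$. By the definitions of $\Gamma$ and $\psi$,
\begin{equation}\label{identity}
V=\Gamma+\avg\big[\langle u_i,x_i\rangle-f_i(x_i)-\mu d(x_i)\big]+F(x^*).
\end{equation}
Smoothness of $f_i$ and convexity of $d$ bound $F(x^*)\le F(\bar x)$ by
\begin{equation*}
\avg\big[f_i(x_i)+\mu d(x_i)+\langle\nabla_i,\bar x-x_i\rangle\big]+\tfrac L2\Var(\mathbf x).
\end{equation*}
Therefore
\begin{equation*}
V\le\Gamma+\avg\big\langle(q_i-\nabla_i)-(s_i-\bar s),x_i-\bar x\big\rangle+\tfrac L2\Var(\mathbf x).
\end{equation*}
By \eqref{gap} and Young's inequality, the part containing $q_i-\nabla_i$ is at most $\Gamma+\frac L2\Var(\mathbf x)$. The Cauchy--Schwarz inequality bounds the other part.

\emph{Proof of \eqref{euclid}.} In the Euclidean case $s_i=-\mu x_i$. The function $\varphi_i(x)=f_i(x)+\frac\mu2\|x\|^2-\langle u_i,x\rangle$ has a $\kappa\mu$-Lipschitz gradient, and
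\begin{equation*}
\nabla\varphi_i(x_i)=\nabla_i-q_i=\kappa\mu(x_i-y_i).
\end{equation*}
Completing the square in (F1) gives $\varphi_i(\bar y)\le\varphi_i(x_i)+\frac{\kappa\mu}2\|\bar y-y_i\|^2$. Since $\avg\varphi_i(\bar y)=F(\bar y)\ge F(x^*)$, the identity \eqref{identity} yields \eqref{euclid}.

\section{Proof of Lemma \ref{lem:domain}}

Take $f_i(x)=\frac h2(x-b_i)^2$ with a common $h\in(0,L]$. By induction, \eqref{lti} gives $\mathbf x_t=e_t(P)\mathbf b$, where $e_t$ is a polynomial of degree at most $Nt$ that depends on $h$. As formal power series in $z$,
\begin{equation}\label{series}
Y_h:=\frac1{1+hG}=1-(1-z)\sum_{t\ge0}e_t(p)z^t.
\end{equation}

\emph{Step 1: pointwise bounds.} Let $|p|<\beta'<1$. For large $n$, the point $p/\beta'$ is a convex combination of the $n$-th roots of unity. It is therefore an eigenvalue of a circulant stochastic matrix $Q$, with an eigenvector $\mathbf v$ orthogonal to $\mathbf 1$. The matrix $P=\beta'Q+(1-\beta')J$ is positive and doubly stochastic, and it satisfies $\|P-J\|\le\beta'$ and $P\mathbf v=p\mathbf v$. If $\mathbf b$ is the real or imaginary part of $\mathbf v$, then $x^*=0$. The hypotheses thus give
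\begin{align*}
e_t(p)&\to0&&\text{for }|p|<1,\\
\limsup_t|e_t(p)|^{1/t}&\le\beta^c&&\text{for }|p|<\beta.
\end{align*}
The choice $\mathbf b=\mathbf 1$ gives $e_t(1)\to h/(h+\mu)$. Abel's theorem, applied to \eqref{series} with $h=L$, now proves \eqref{limits}.

\emph{Step 2: the domain.} The sequence $e_t$ is pointwise bounded on the open unit disc. By Baire's theorem, it is uniformly bounded on some smaller disc. By (F2), the subharmonic functions $\frac1t\ln|e_t|$ are then locally uniformly bounded above on $\mathbb C$. Put
\begin{equation*}
R(r)=\limsup_t\max_{|p|\le r}|e_t(p)|^{1/t}.
\end{equation*}
By (F3), $R(r)\le1$ for $r<1$, and $R(r)\le\beta^c$ for $r<\beta$. The degree bound in (F2) extends these inequalities to $r=1$ and $r=\beta$, and it gives $R(r)\le r^N$ for $r\ge1$. Logarithmic convexity gives $R(r)\le r^c$ for $\beta\le r\le1$. Hence $R(r)\le\max\{\beta^c,r^c,r^N\}$ for all $r>0$. For every $h\in(0,L]$, the series \eqref{series} therefore converges locally uniformly on the connected open set $\Omega_c$.

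\emph{Step 3: the omitted values.} Since $Y=Y_L$, the identity
\begin{equation*}
Y_h\cdot\big((L-h)Y+h\big)=LY
\end{equation*}
holds for power series, and hence on $\Omega_c$. If $Y=-h/(L-h)$ at some point, with $0<h<L$, then the left side vanishes there and the right side does not. So $Y$ omits $(-\infty,0)$. Finally, $Y(0,p)=1/(1+Lg_0)\ne0$. If $Y$ had a zero, it would be nonconstant, hence open, and would take negative values. So $Y$ also omits $0$.

\section{Proof of Lemma \ref{lem:sym}}

Let $H=\operatorname{diag}(h_1,\dots,h_n)$. Call a vector of the form
\begin{equation}\label{word}
\phi_r(H)Q_{k_r}\phi_{r-1}(H)\cdots Q_{k_1}\phi_0(H)\mathbf 1
\end{equation}
a \emph{word}, where $r\ge0$, $0\le k_1<\dots<k_r<t$, and the $\phi_j$ are real functions on $\{0,L\}$. A gradient evaluation maps $\mathbf v$ to $H\mathbf v-H\mathbf 1$, and round $k$ maps $\mathbf v$ to $\frac12(\mathbf v+Q_k\mathbf v)$. By induction over the script, every stacked list entry is a finite sum of words involving only completed rounds. The indices $k_j$ and functions $\phi_j$ depend only on the script.

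Associate with \eqref{word} the polynomial
\begin{equation}\label{product}
\prod_{j=0}^r\big((1-\theta)\phi_j(0)+\theta\phi_j(L)\big),
\end{equation}
and let $1-g(\theta)$ be the sum of these polynomials over the words of $\mathbf x_t$. If $Q_k=J$, the average of the entries of \eqref{word} equals \eqref{product}. This proves the first property. If $H=0$, all list entries vanish, so $g(0)=1$.

On a ring, entry $i$ of \eqref{word} is a convex combination of products $\prod_j\phi_j(h_{i_j})$. The combination runs over walks $i_0,\dots,i_r=i$ whose $j$-th move uses a link of $Q_{k_j}$. It suffices to show that such a walk never visits an agent twice. The factors are then independent, and the expectation is \eqref{product}.

On the directed ring, the walk makes at most $t<n$ moves in one direction, so it does not return.

On the switching ring, a move with label $\ell$ changes the sign of the agent and replaces its index $i$ by $\ell-i$. The labels increase strictly along the walk and lie in $\{0,\dots,2t-1\}$. A return would need an even number of consecutive moves, with labels $\ell_1<\dots<\ell_{2j}$, such that
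\begin{equation*}
(\ell_2-\ell_1)+\dots+(\ell_{2j}-\ell_{2j-1})\equiv0\pmod{2t}.
\end{equation*}
This sum lies between $1$ and $2t-1$, so no return occurs. The second property follows.

\end{document}
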